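# Exact Exponential, Sine and Tanh Networks: Holomorphic Rigidity for Constant-Coefficient Elliptic Systems and a Sharp Barrier at Conical Notches

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed holomorphic neural networks satisfy the equations of plane elasticity identically. We determine how far this principle extends. We consider multi-layer perceptrons with complex weights, at least two hidden layers, and exponential, sine, tanh or logistic activation, followed by a differential operator with polynomial coefficients. We prove that if such a network solves a determined linear system with constant coefficients, in any dimension, then it splits into subnetworks whose first-layer weights lie in linear subspaces where the determinant of the symbol vanishes. For elliptic systems these subnetworks are holomorphic, and in three dimensions they are also planar. For the Helmholtz equation, only the zero solution can be represented. We then show that, near a strictly concave boundary point of a three-dimensional elastic body, an exact network of width $N$ and any depth is exponentially close to a polynomial of degree $O(N)$. For a finite-energy mode of non-integer degree $\alpha$ at a conical notch of half-angle $\theta$ in an isotropic body, the best $H^1$ error is $N^{-\kappa+o(1)}$ with $\kappa=\theta(2\operatorname{Re}\alpha+1)/\pi$. For the same mode, unconstrained exponential networks reach error $\varepsilon$ with $O(\log^5(1/\varepsilon))$ neurons, and exact ones do so with $O(\log^3(1/\varepsilon))$ neurons after a fixed domain decomposition. All rates concern best approximation with unrestricted weights.

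**Keywords:** Holomorphic neural networks · Linear elasticity · Hard constraints · Approximation lower bounds · Domain decomposition

## 1 Introduction

The strength of an elastic component is often decided near notches and re-entrant corners, where the stresses are singular [1]. Physics-informed neural networks (PINNs) [2] treat such problems by penalizing the residuals of both the equations and the boundary conditions. An alternative is to use networks that satisfy the equations identically, so that only the boundary conditions remain to be learned. We call such networks *exact*.

Exact deep networks were built from holomorphic layers by Ghosh et al. [3] for the planar Laplace equation, and by Calafà, Hovad, Engsig-Karup and Andriollo [4] for plane elasticity. The latter, called physics-informed holomorphic neural networks (PIHNNs), outperformed standard PINNs in the reported comparison. Their authors identify singular solutions and the restriction to two dimensions as limitations of the method.

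Later work reached the Helmholtz equation through Vekua integral operators [5]. It reached three dimensions by summing holomorphic networks along complex null directions, with shared weights (Ballini et al. [6]) or independent ones (Shah et al. [7]). The numerical evidence in three dimensions is mixed. On a conical notch, [7] reports a relative error of $4.1\cdot10^{-2}$ for the exact model of [6] and $1.2\cdot 10^{-3}$ for a standard PINN.

These constructions leave two questions open. Is holomorphy the only way to make a deep network exact? Does exactness cost approximation power? We answer both for multi-layer perceptrons with the activations listed in the abstract.

- **Rigidity.** For every determined linear system with constant coefficients, an exact network with at least two hidden layers splits along linear subspaces where the determinant of the symbol vanishes (Theorem 1). For elliptic systems the pieces are holomorphic networks. In particular, the sums of planar networks in [6, 7] are the only possibility for isotropic elasticity in three dimensions.
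- **Loss of depth.** For homogeneous elliptic systems in three dimensions, an exact network of any depth is exponentially close, near a concave boundary point, to a polynomial of degree proportional to its narrowest layer (Theorem 2).
- **Sharp exponent.** For singular modes at a conical notch in an isotropic body, we determine the algebraic rate of exact networks (Theorem 3).
- **Separation and remedy.** For these modes, unconstrained exponential networks need only polylogarithmic size (Theorem 4). So do exact ones after a fixed domain decomposition (Theorem 5).

The closest antecedent of Theorem 1 known to us is the theorem of Baird and Wood [8]: a non-constant harmonic morphism from $\mathbb R^3$ to a surface factors through an orthogonal projection. Their hypothesis concerns composition with every harmonic function. Ours concerns a single choice of weights, allows cancellation between neurons, and applies in every dimension. Rigidity of deep networks has also been studied in connection with identifiability [9, 10], and the nonlinear PDEs imposed by a network topology are studied in [11]. Our algebraic tool is the theorem of Ax [12].

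The lower bounds for ridge sums in [13, 14] are worst-case bounds over smoothness classes, whereas ours hold for individual solutions. Exponential expression rates for unconstrained ReLU networks at point and edge singularities were proved in [15]. Theorem 4 is an analogue which allows a comparison with the same activation on both sides.

Section 2 recalls the governing equations. Section 3 proves the rigidity theorem and draws its consequences for the architecture. Section 4 treats three-dimensional geometries, and Appendix A contains two analytic lemmas.

## 2 Governing equations: null subspaces and harmonic potentials

Let $\Omega\subset\mathbb R^d$ be open and connected. We consider the system

$$A(\partial)u=0,\qquad P(\xi):=\det A(\xi)\not\equiv0,\tag{1}$$

where $A$ is a square matrix of polynomials. Solutions may be complex-valued, and the product $\xi\cdot x=\sum_i\xi_ix_i$ is bilinear. The system is *elliptic* if the principal part of $P$ has no zero in $\mathbb R^d\setminus\{0\}$. It is *homogeneous* if all entries of $A$ are homogeneous of the same degree. A *null subspace* is a nonzero complex linear subspace $Z\subset\mathbb C^d$ on which $P$ vanishes identically.

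Our main example is isotropic elasticity in $\mathbb R^3$,

$$\mu\Delta u+(\lambda+\mu)\nabla\operatorname{div}u=0,\qquad \mu>0,\quad\lambda+\mu\ge0.\tag{2}$$

The case $\lambda=-\mu$ is the componentwise Laplace equation. Here $P=\mu^2(\lambda+2\mu)(\xi\cdot\xi)^3$, so the null subspaces are the lines $\mathbb C\zeta$ with $\zeta\cdot\zeta=0$.

We use three classical facts. Put $c_0=(\lambda+\mu)/(2\mu)$. First, if $u$ solves (2), then $\operatorname{div}u$ is harmonic, and so is

$$\mathcal Tu:=u+c_0\,x\operatorname{div}u.\tag{3}$$

Second, for a harmonic vector $h$ and a harmonic scalar $h_0$, the Papkovich–Neuber field

$$u=h-\frac{c_0}{1+2c_0}\nabla(x\cdot h+h_0)\tag{4}$$

solves (2). Every solution that is homogeneous of degree $\alpha\neq-1/2$ has this form. Indeed, $\chi=|x|^2\operatorname{div}u/(4\alpha+2)$ satisfies $\Delta\chi=\operatorname{div}u$, and one takes

$$h=u+2c_0\nabla\chi,\qquad h_0=2(1+2c_0)\chi-x\cdot h.$$

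These potentials are homogeneous of degrees $\alpha$ and $\alpha+1$, and they are polynomials if $u$ is.

Third, every harmonic polynomial of degree at most $n$ can be written as

$$\sum_{j=1}^{2n+1}f_j(\zeta_j\cdot x),\qquad \zeta_j=(i\cos t_j,\ i\sin t_j,\ 1),\quad t_j=\frac{2\pi j}{2n+1},\tag{5}$$

with polynomials $f_j$ of degree at most $n$. This is the discrete Whittaker formula. It holds because the Fourier coefficients in $t$ of $(x_3+ix_1\cos t+ix_2\sin t)^k$ span the solid harmonics of degree $k$.

Constants $C,c>0$ may change from line to line, and $B_r$ is the ball of radius $r$ about the origin.

## 3 Exact neural networks

We consider activations $\phi(z)=R(e^{\gamma z})$, where $\gamma\in\mathbb C\setminus\{0\}$ and $R$ is a non-constant rational function of one of two types.

- **Type E:** $R$ is a Laurent polynomial. Examples are $\exp$, $\sin$, $\cos$, $\sinh$ and $\cosh$.
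- **Type T:** $R$ is finite at $0$ and $\infty$. Examples are $\tanh$ and the logistic function.

A network with $L$ hidden layers, of widths $N_1,\dots,N_L$, computes

$$y_1=W_1x+b_1,\qquad y_{l+1}=W_{l+1}\phi(y_l)+b_{l+1}\quad(1\le l\le L),\qquad \Phi=y_{L+1}.$$

Weights and biases are arbitrary complex numbers, provided that no neuron meets a pole of $\phi$ for $x\in\Omega$. A *subnetwork* is obtained by deleting neurons and connections and changing biases.

The physical field is $v=B(x,\partial)\Phi$. The *readout* $B$ is a matrix of differential operators whose coefficients are polynomials of degree at most $q$. We call $v$ *exact* if it solves (1) on $\Omega$.

The listed activations commute with conjugation, so real parts and conjugates of outputs are obtained by doubling the widths. Thus the Kolosov–Muskhelishvili formulae used in [4], and formula (4), are readouts with $q=1$.

### 3.1 Rigidity theorem

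**Theorem 1.** *Let $\phi$ be of type E or T and let $v=B\Phi$ be exact. Assume that $L\ge2$ or that the system is homogeneous. Then*

$$v=Bc+\sum_{j=1}^JB\Phi_j,\qquad 0\le J\le N_L,$$

*where $c$ is a constant vector, every term is exact, and each $\Phi_j$ is a subnetwork whose first-layer weight vectors all lie in one null subspace $Z_j$.*

We first fix some notation. For a holomorphic function $g$, let $Z(g)$ be the linear span of the vectors $\nabla g(x)$. If $Z(w)\subset Z$ and $\pi$ is a linear projection onto $Z$, then $\pi\nabla w=\nabla w$, and the same holds for all derivatives of $w$. Hence, for every polynomial $Q$,

$$Q(\partial)w=(Q\circ\pi)(\partial)w.\tag{6}$$

In particular, for a scalar equation, every network with first-layer weights in a null subspace is a solution. Theorem 1 is the converse of this observation.

By rescaling the weights we assume $\gamma=1$. We work on a small ball $U\subset\mathbb C^d$ centred in $\Omega$; the resulting identities extend to $\Omega$ by analyticity.

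Let $V_0$ be the space of affine functions. Let $V_l$ be the span of the functions $R(e^g)$, where $g\in V_{l-1}$ and $R$ is any rational function without poles on $e^{g(U)}$. The entries of $y_{l+1}$ lie in $V_l$.

Let $K_l$ be the field generated over $\mathbb C$ by all $e^g$ with $g\in V_0\cup\dots\cup V_{l-1}$, so that $K_0=\mathbb C$. Put $F_l=K_l(x_1,\dots,x_d)$. By induction, $K_l$ is closed under differentiation and contains the derivatives of the elements of $V_l$. We write $\Theta=t\,d/dt$.

Two non-constant functions are *commensurable* if one is a rational multiple of the other plus a constant. Finitely many commensurable functions are, up to constants, integer multiples of a single function. Collecting commensurable exponents and absorbing constant terms therefore puts any $g\in V_l$, $l\ge1$, in the *reduced form*

$$g=c+\sum_kR_k(e^{g_k}).\tag{7}$$

Here the $R_k$ are non-constant rational functions, and the $g_k\in V_{l-1}$ are non-constant and pairwise incommensurable.

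We use the theorem of Ax [12, Theorem 3] in the following form. If $h_1,\dots,h_n$ are holomorphic on $U$ and $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(h_1,\dots,h_n,e^{h_1},\dots,e^{h_n})\ge n+\operatorname{rank}(\partial_ih_j).$$

**Lemma 1.** *Let $l\ge0$ and $g_1,\dots,g_n\in V_l$.*

*(a) If the $g_j$ are $\mathbb Q$-linearly independent modulo constants, then $x_1,\dots,x_d,e^{g_1},\dots,e^{g_n}$ are algebraically independent over $K_l$.*

*(b) If the $g_j$ are non-constant and pairwise incommensurable, $S_j\in F_l(t)$, and $\sum_jS_j(e^{g_j})\in F_l$, then no $S_j$ depends on $t$.*

*Proof.* Assume both statements below level $l$. By (7) and (b), $V_i\cap F_{i-1}=\mathbb C$ for $1\le i\le l$. Since $V_0+\dots+V_{i-1}\subset F_{i-1}$, the sum of the spaces $V_0/\mathbb C,\dots,V_l/\mathbb C$ is direct.

Choose representatives of a $\mathbb Q$-basis of each of these spaces, including the coordinates at level $0$. Any finite set of basis elements lies in a finite set $H$ of basis elements which contains the coordinates and whose members are algebraic over $\mathbb C(x,e^h:h\in H)$. To construct $H$, descend through the levels and add the basis elements needed for the exponents in (7).

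By Ax's theorem, this field has transcendence degree at least $|H|+d$, which is its number of generators. Hence the coordinates and the exponentials of all basis elements are algebraically independent over $\mathbb C$. Now $K_l$ is algebraic over the field generated by those exponentials of level below $l$. Moreover, suitable powers of the $e^{g_j}$ are constant multiples of multiplicatively independent Laurent monomials in those of level $l$. This proves (a).

For (b), choose a basis $h_1,\dots,h_r$ of the group generated by the $g_j$ modulo constants. By (a), the $s_i=e^{h_i}$ are indeterminates over $F_l$. We have $e^{g_j}=c_js^{n_j}$, with nonzero and pairwise non-proportional $n_j\in\mathbb Z^r$.

The $F_l$-linear derivation $\sum_im_is_i\,\partial/\partial s_i$ acts on the $j$-th term as $(m\cdot n_j)\Theta$. For each $j\ne1$, apply it with $m\cdot n_j=0\ne m\cdot n_1$, and apply it once more with $m=n_1$. This gives $\Theta^nS_1=0$, so the Laurent series of $S_1$ at $0$ is constant. The other indices are treated in the same way. ∎

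Differentiating (7) gives $\xi\cdot\nabla g=\sum_k(\xi\cdot\nabla g_k)(\Theta R_k)(e^{g_k})$. Each $\Theta R_k$ is non-constant, since it is nonzero and has no constant Laurent coefficient at $0$. By Lemma 1(b), $\xi\cdot\nabla g\equiv0$ if and only if $\xi\cdot\nabla g_k\equiv0$ for all $k$. That is,

$$Z(g)=\sum_kZ(g_k).\tag{8}$$

The next lemma is the central step: all homogeneous algebraic relations between the first derivatives of a network come from linear ones. The straight lines in its proof are familiar from the theory of forms with vanishing Hessian [16].

**Lemma 2.** *Let $g\in V_l$ and let $Q$ be a homogeneous polynomial with $Q(\nabla g)\equiv0$. Then $Q$ vanishes on $Z(g)$.*

*Proof.* We first prove the following claim. There is a countable union $X$ of proper analytic subsets of $U$ such that, if $x\notin X$ and $t\mapsto g(x+t\xi)$ is constant near $0$, then $\xi\cdot b=0$ for all $b\in Z(g)$.

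The claim is clear for $l=0$. For $l\ge1$, use (7). Let $X$ contain the exceptional sets of the $g_k$ and the zero sets of the functions

$$\sum_kn_k(\Theta R_k)(e^{g_k}),\qquad (n_k)\text{ a nonzero integer vector}.\tag{9}$$

By Lemma 1(b), none of these functions vanishes identically.

Let $g$ be constant along $x+t\xi$ with $x\notin X$, and suppose that some $g_k$ is not. Group the non-constant restrictions of the $g_k$ to this line into commensurability classes. In a class $I$ we have $g_k(x+t\xi)=g_k(x)+n_kh(t)$ with nonzero integers $n_k$. By Lemma 1(b) in one variable, the rational function

$$s\mapsto\sum_{k\in I}R_k\big(e^{g_k(x)}s^{n_k}\big)$$

is constant. Its derivative at $s=1$ is the value at $x$ of one of the functions (9), which contradicts $x\notin X$. So every $g_k$ is constant along the line, and the claim follows by induction and (8).

Now let $Q$ be a counterexample of least degree $k$, so $k\ge1$. Put $\xi(x)=(\nabla Q)(\nabla g(x))$. Differentiating $Q(\nabla g)=0$ gives $(\nabla^2g)\,\xi=0$. Thus $\nabla g$, and hence $\xi$, is constant along the integral curves of $\xi$, which are therefore straight lines. On these lines $g$ is constant, because $\xi\cdot\nabla g=kQ(\nabla g)=0$.

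By the claim, $(b\cdot\nabla Q)(\nabla g(x))=0$ for all $b\in Z(g)$ and $x\notin X$, and so for all $x$ by continuity. By minimality, $b\cdot\nabla Q$ vanishes on $Z(g)$. Evaluating it at $b$ gives $kQ(b)=0$ for every $b\in Z(g)$, a contradiction. ∎

**Lemma 3.** *Let $g=c+\sum_ka_ke^{g_k}$ be non-constant, with $g_k\in V_{l-1}$. If a polynomial $Q$ satisfies $Q(\partial)e^g=0$, then $Q$ vanishes on $Z(g)$.*

*Proof.* We may assume that all $a_k\ne0$ and that the $g_k$ are distinct, nonzero, and vanish at the centre of $U$. Suppose that $Q$ does not vanish on $Z(g)$. By (6) we may replace $Q$ by $Q\circ\pi$. Then its principal part $Q_m$, of degree $m$, does not vanish on $Z(g)$ either.

Let $E$ be the real span of the $g_k$. The polyhedron $\{\ell\in E^*:\ell(g_k)\le1\text{ for all }k\}$ is non-empty and contains no line, so it has a vertex $\ell$. The $g_k$ with $\ell(g_k)=1$ span $E$. By (8), the function

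$$g^*=\sum_{\ell(g_k)=1}a_ke^{g_k}$$

therefore satisfies $Z(g^*)=Z(g)$.

The expression $e^{-g}Q(\partial)e^g$ equals $Q_m(\nabla g)$ plus a linear combination of products of at most $m-1$ derivatives of $g$. Each such derivative is a $K_{l-1}$-linear combination of the $e^{g_k}$. Expand everything in exponentials $e^h$ with $h\in E$. These are linearly independent over $K_{l-1}$ by Lemma 1(a). The terms with $\ell(h)=m$ add up to $Q_m(\nabla g^*)$, which must therefore vanish. By Lemma 2, $Q_m$ vanishes on $Z(g^*)=Z(g)$, a contradiction. ∎

*Proof of Theorem 1.* **Separation of the last layer.** Grouping the neurons of the last hidden layer gives a reduced form

$$\Phi=c+\sum_j\Phi_j,\qquad \Phi_j=R_j(e^{g_j}),\quad g_j\in V_{L-1},$$

with at most $N_L$ vector-valued terms. Adjust $c$ so that no $R_j$ has a constant Laurent coefficient at $0$.

Each entry of $AB\Phi_j$ has the form $S(e^{g_j})$, where $S$ is an $F_{L-1}$-linear combination of entries of the $\Theta^iR_j$, $i\ge 0$. So $S$ has no constant Laurent coefficient either. By Lemma 1(b), $AB\Phi=0$ implies $AB\Phi_j=0$ for each $j$, and then $ABc=0$. We discard the indices with $B\Phi_j=0$.

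**Removal of the polynomial coefficients.** Fix a remaining index $j$, and put $g=g_j$ and $Z_j=Z(g)$. Write $B=\sum_\beta x^\beta B_\beta(\partial)$. Multiplying by the adjugate of $A$ gives

$$P(\partial)\sum_\beta x^\beta B_\beta(\partial)\Phi_j=0.$$

The coordinates are algebraically independent over $K_L$. Take $|\beta|$ maximal with $B_\beta(\partial)\Phi_j\ne0$, and compare the coefficients of $x^\beta$. Any nonzero entry $w$ of $B_\beta(\partial)\Phi_j$ then satisfies $P(\partial)w=0$ and $Z(w)\subset Z_j$. We show that $P$ vanishes on $Z_j$.

**Type E.** Here $w=\sum_{n\ne0}C_n(\partial)e^{ng}$ is a finite sum, with polynomials $C_n$. The terms are $K_{L-1}$-multiples of distinct powers of $e^g$, both before and after applying $P(\partial)$. Hence, for some $n$,

$$C_n(\partial)e^{ng}\ne0,\qquad (PC_n)(\partial)e^{ng}=0.$$

If $L\ge2$, Lemma 3 shows that $PC_n$ vanishes on $Z_j$. By (6), $C_n$ does not, so $P$ does. If $L=1$, then $\nabla g$ is a constant vector $\zeta$ with $P(n\zeta)=0$, and homogeneity gives the conclusion.

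**Type T.** Here $w=S(e^g)$, where $S\in K_{L-1}(t)$ is nonzero, vanishes at $0$ and is finite at $\infty$. So $S$ has a pole, which is a pole $\rho\in\mathbb C\setminus\{0\}$ of $R_j$. Let $s\,(t-\rho)^{-p}$ be the leading term of $S$ there.

Suppose that $P\circ\pi\ne0$, where $\pi$ projects onto $Z_j$, and let $Q_m$ be its principal part. Since $\partial_it=t\,\partial_ig$ for $t=e^g$, the coefficient of $(t-\rho)^{-p-m}$ in $(P\circ\pi)(\partial)w$ is

$$(-\rho)^m\,p(p+1)\cdots(p+m-1)\,s\,Q_m(\nabla g).$$

It vanishes, because $e^g$ is transcendental over $K_{L-1}$. By Lemma 2, $Q_m$ vanishes on $Z_j$. This contradicts $Q_m=Q_m\circ\pi\ne0$.

**The subnetworks.** Keep the neurons whose pre-activation $y$ satisfies $\{0\}\ne Z(y)\subset Z_j$. These include the last-layer neurons that form $\Phi_j$. For a kept neuron beyond the first layer, put $y$ in reduced form by grouping the neurons of the preceding layer. At least one group survives, and by (8) all neurons in the surviving groups are kept. The other connections contribute a constant, which we move into the bias. The result is a subnetwork that computes $\Phi_j$, meets every hidden layer, and has its first-layer weights in $Z_j$. ∎

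### 3.2 Neural network architecture

#### 3.2.1 Overall structure

For $d=3$, let $\mathcal R_M$ be the set of solutions of (1) on $\Omega$ of the form

$$v=\sum_jv_j,\qquad (\omega_j\cdot\nabla)^{m_j}v_j=0,\qquad \sum_jm_j\le M,$$

where $\omega_j\in\mathbb R^3\setminus\{0\}$ and $v_j$ is real-analytic on the cylinder $\Omega+\mathbb R\omega_j$. The model of [6] with $n$ quadrature nodes lies in $\mathcal R_{2n}$, and the unenriched model of [7] with $n$ branches lies in $\mathcal R_n$. This holds whatever the size and the holomorphic activation of the branches.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If the system is elliptic, then $\dim Z_j\le d/2$. For a basis $\zeta_1,\dots,\zeta_k$ of $Z_j$, the map $x\mapsto(\zeta_1\cdot x,\dots,\zeta_k\cdot x)$ sends $\mathbb R^d$ onto $\mathbb C^k$, and $\Phi_j$ is a holomorphic network in these coordinates.*

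*(ii) If $P(0)\ne0$ and $L\ge2$, then $v=0$. This applies to the Helmholtz equation and to time-harmonic elasticity at nonzero frequency.*

*(iii) If $d=3$ and the system is elliptic, then $v\in\mathcal R_M$ with $M=(q+1)\min_lN_l$.*

*Proof.* (i) The principal part of $P$ vanishes on $Z_j$, so $Z_j$ contains no nonzero real or purely imaginary vector. Hence the $2k$ vectors $\operatorname{Re}\zeta_i,\operatorname{Im}\zeta_i$ are linearly independent over $\mathbb R$.

(ii) There is no null subspace. So $v$ is a polynomial annihilated by $P(\partial)$, and its top-degree part must vanish.

(iii) By (i), each $Z_j$ is a line $\mathbb C\zeta$. Distinct lines have disjoint sets of kept neurons, and each set meets every hidden layer. So there are at most $\min_lN_l$ distinct lines. The subnetworks belonging to $\mathbb C\zeta$ are constant along $\omega=\operatorname{Re}\zeta\times\operatorname{Im}\zeta$. Their readout is thus defined on $\Omega+\mathbb R\omega$ and annihilated by $(\omega\cdot\nabla)^{q+1}$. The polynomial $Bc$ has the same property for every $\omega$. ∎

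**Remark 1.** The layered structure is needed in Theorem 1. With a skip connection one can form $\exp(ikx_3+e^{x_1+ix_2})$, which solves the Helmholtz equation.

#### 3.2.2 Other activation functions

For (2), the planar structure is forced for every entire non-polynomial activation, and for arbitrary entire preceding layers, if exactness must survive a change of gain in a last-layer neuron. This is a complex variant of the theorem of [8].

**Proposition 1.** *Let $\phi$ be entire and not a polynomial, let $g$ be a non-constant entire function on $\mathbb C^3$, and let $a$ be a constant vector. Suppose that the fields $B[a\,\phi(sg)]$ solve (2) for all $s$ in an open interval and are not all zero. Then $g(x)=f(\zeta\cdot x)$ with $f$ entire and $\zeta\cdot\zeta=0$.*

*Proof.* By the chain rule, $B[aF(g)]=\sum_{k\le K}c_k(x)F^{(k)}(g)$ for all $F$, with $c_K\not\equiv0$. Hence $AB[aF(g)]=\sum_{k\le K+2}e_k(x)F^{(k)}(g)$, with $e_{K+2}=A(\nabla g)c_K$. Expanding the hypothesis in powers of $s$ shows that this sum vanishes for $F(t)=t^n$ for infinitely many $n$. After division by $g^n$ it is a polynomial in $n$, so $e_{K+2}=0$. Therefore $\nabla g\cdot\nabla g=0$.

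As in Lemma 2, $\nabla g(x+t\nabla g(x))=\nabla g(x)$, now for all $t\in\mathbb C$. With $H=\nabla^2g$, differentiation gives

$$H(x+t\nabla g(x))\,(I+tH(x))=H(x).$$

A nonzero eigenvalue $\eta$ of $H(x)$ would contradict this at $t=-1/\eta$. So $H$ is nilpotent.

Let $\zeta=\nabla g(x)\ne0$. The symmetric matrix $H$ annihilates $\zeta$, so it maps into $\zeta^\perp$. It is nilpotent on the line $\zeta^\perp/\mathbb C\zeta$, so $H\zeta^\perp\subset\mathbb C\zeta$. The level surfaces of $g$ therefore have locally constant normal direction, and $g$ is constant on the whole plane $x+\zeta^\perp$. Planes carrying different values of $g$ are disjoint, hence parallel. Thus $\mathbb C\zeta$ does not depend on $x$. ∎

## 4 Benchmark geometries

In this section $d=3$ and the system is homogeneous and elliptic. Section 4.1 includes anisotropic elasticity. From Section 4.2 on, the system is (2).

### 4.1 Domain with a concave point

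We call $x_0\in\partial\Omega$ *concave* if there are a unit vector $\nu$ and $R>0$ such that

$$\{x:\ (x-x_0)\cdot\nu\ge0,\ \ 0<|x-x_0|\le R\}\subset\Omega.$$

Examples are the tip of a conical notch, the points inside a spherical dimple, and the Fichera vertex, which is the centre of a cube with one octant removed.

**Theorem 2.** *Let $x_0$ be a concave point. There are $r,C>0$, depending only on $\Omega$, $x_0$ and $A$, with the following property. Every $v\in\mathcal R_M\cap L^2(\Omega)$, $M\ge1$, extends holomorphically to the complex ball of radius $r$ about $x_0$, and satisfies there*

$$|v|\le C^M\|v\|_{L^2(\Omega)}.$$

*Its Taylor polynomial $p$ of degree $M$ at $x_0$ solves (1) and satisfies*

$$\|v-p\|_{C^1(x_0+B_r)}\le C\,2^{-M}\|v\|_{L^2(\Omega)}.$$

*Proof.* Take $x_0=0$, $\nu=e_3$ and $\|v\|_{L^2(\Omega)}=1$. The closed upper hemisphere of radius $R$ is compact in $\Omega$. So there is $\rho>0$ such that every line meeting $B_\rho$ also meets $\Omega$. All the $v_j$ are then analytic on $B_\rho$, and $v$ solves (1) there by analytic continuation.

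Normalize each $\omega_j$ so that $\|\omega_j\|_1=1$ and its third component is non-negative. Assign it to one of the four closed octants $O_1,\dots,O_4$ of the upper half-space that contains it. Let $Q_i$ be the product of the operators $(\omega_j\cdot\nabla)^{m_j}$ assigned to $O_i$, and let $k_i$ be its order. Then

$$Q_1Q_2Q_3Q_4v=0\quad\text{on }B_\rho.$$

We integrate this equation one octant at a time. The ball then shrinks only four times, however large $M$ is.

Put $r_0=\min\{\rho,R,1\}$. Given $r_{i-1}$, the triangle $T_i=\{y\in O_i:\|y\|_1=r_{i-1}/2\}$ is compact in $\Omega$. Choose $0<r_i<r_{i-1}/2$ so that $G_i=T_i+\overline B_{r_i}\subset\Omega$. These choices do not depend on $v$.

Let $x\in B_{r_i}$, let $y\in O_i$ with $s=r_{i-1}/2-\|y\|_1\ge0$, and let $D=\omega\cdot\nabla$ be a factor of $Q_i$. For smooth $w$,

$$w(x+y)=w(x+y+s\omega)-\int_0^sDw(x+y+t\omega)\,dt.$$

The norm $\|\cdot\|_1$ is additive on $O_i$. Hence the segment of integration lies in $B_{r_{i-1}}$ and ends in $G_i$, and replacing $y$ by $y+t\omega$ replaces $s$ by $s-t$. Start from $y=0$ and iterate over the factors $D_1,\dots,D_{k_i}$ of $Q_i$. Since $s\le1$, we obtain

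$$\sup_{B_{r_i}}|w|\le\sum_{k<k_i}\frac1{k!}\sup_{G_i}|D_k\cdots D_1w|+\frac1{k_i!}\sup_{B_{r_{i-1}}}|Q_iw|.\tag{10}$$

The interior analyticity estimates for elliptic systems [17] give $|\partial^\beta v|\le C_1^{|\beta|+1}|\beta|!$ on the sets $G_i$, with $C_1\ge1$. The same bound holds for products of our directional derivatives, since $\|\omega_j\|_1=1$.

Apply (10) to $w_i=Q_{i+1}\cdots Q_4v$. Put $n_i=k_{i+1}+\dots+k_4$ and $a_i=\sup_{B_{r_i}}|w_i|/n_i!$. Since $(n_i+k)!/(n_i!\,k!)\le2^M$ for $k\le k_i$, we get

$$a_0=0,\qquad a_i\le2^M\big(MC_1^{M+1}+a_{i-1}\big).$$

Thus $\sup_{B_{r_4}}|v|=a_4\le C_2^M$ for some $C_2\ge1$.

By the interior estimates on $B_{r_4}$, the Taylor term of degree $k$ of $v$ at $0$ is bounded by $C_2^MC_3^{k+1}|z|^k$ for $z\in\mathbb C^3$. Each such term solves (1), by homogeneity. Choose $r<r_4$ with $4rC_2C_3\le1$. On $|z|\le2r$ the series converges, and its tail beyond degree $M$ is at most $C_32^{-M}$. Cauchy's estimate completes the proof. ∎

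For $u\in H^1(\Omega)$, define

$$e_M(u)=\inf_{v\in\mathcal R_M}\|u-v\|_{H^1(\Omega)}.$$

Fix an activation of type E or T and a readout degree $q\ge1$. Let $E_N(u)$ be the corresponding infimum over exact fields from networks of any depth whose hidden layers have width at most $N$. By Corollary 1(iii),

$$E_N(u)\ge e_{(q+1)N}(u).\tag{11}$$

This bound persists if only one hidden layer is required to have width at most $N$.

**Corollary 2.** *Let $\Omega$ be a bounded Lipschitz domain with a concave point $x_0$. There is a neighbourhood $G$ of $x_0$ in $\Omega$ such that, if $e_M(u)=O(M^{-a})$ or $E_N(u)=O(N^{-a})$, then $u\in H^{1+s}(G)$ for all $0<s<a/2$.*

*Proof.* Choose a Lipschitz neighbourhood $G\subset\Omega\cap(x_0+B_r)$. Theorem 2 and (11) give polynomials $p_k$ of degree at most $2^k$ with $\|u-p_k\|_{H^1(G)}\le C2^{-ka}$.

Polynomials of degree $n$ satisfy $\|\nabla p\|_{L^2(G)}\le Cn^2\|p\|_{L^2(G)}$. This follows from the one-dimensional $L^2$ Markov inequality on chords in three independent directions of each of finitely many interior cones. Iteration and interpolation give $\|p\|_{H^{1+s}(G)}\le Cn^{2s}\|p\|_{H^1(G)}$. So $\sum_k(p_{k+1}-p_k)$ converges in $H^{1+s}(G)$ when $2s<a$. ∎

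In particular, exact networks cannot converge faster than every power of the width to a solution that is not smooth near a Fichera vertex.

### 4.2 Conical notch

Let $0<\theta<\pi/2$, let $\psi(x)$ be the angle between $x$ and $e_3$, and put

$$\Gamma=\{x\ne0:\psi(x)<\pi-\theta\},\qquad\Omega=\Gamma\cap B_1.$$

The origin is a concave point. A *notch mode* is a nonzero solution $u$ of (2) on a slightly wider open cone such that

$$u(tx)=t^\alpha u(x)\quad(t>0),\qquad\operatorname{Re}\alpha>-\tfrac12,\qquad\alpha\notin\mathbb Z.$$

This includes the finite-energy power singularities of non-integer degree at a clamped or traction-free notch [1], since they continue analytically across the lateral surface [17]. The stresses are unbounded when $\operatorname{Re}\alpha<1$.

**Theorem 3.** *For every notch mode $u$,*

$$\lim_{M\to\infty}\frac{\log e_M(u)}{\log M}=\lim_{N\to\infty}\frac{\log E_N(u)}{\log N}=-\kappa,\qquad\kappa=\frac\theta\pi\,(2\operatorname{Re}\alpha+1).$$

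*Proof of the lower bound.* By (11), it suffices to treat $e_M$. Fix $\theta'\in(\theta,\pi/2)$ and put $\delta=M^{-2\theta'/\pi}$. Suppose that, along a sequence $M\to\infty$, there are $v\in\mathcal R_M$ with

$$\varepsilon:=\|u-v\|_{H^1(\Omega)}=o\big(\delta^{\operatorname{Re}\alpha+1/2}\big).$$

We derive a contradiction. The bound then follows by letting $\theta'\to\theta$.

The harmonic field $\mathcal Tu$ in (3) is nonzero. Otherwise, taking the divergence would give $(1+c_0(\alpha+2))\operatorname{div}u=0$, so $\operatorname{div}u=0$ and $u=0$. Choose a component $i$ and a multi-index $\beta$ such that $\mathcal Du:=\partial^\beta(\mathcal Tu)_i$ does not vanish at $e_3$. Then $\mathcal Du(te_3)=b\,t^{\alpha-|\beta|}$ with $b\ne0$.

By Sobolev's inequality, $\|u-v\|_{L^6(\Omega)}\le C\varepsilon$. Interior estimates on balls of radius $c|x|$ show that the harmonic function $H=\mathcal D(u-v)$ satisfies

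$$|H|+|x||\nabla H|\le C\varepsilon|x|^{-1/2-|\beta|}\qquad\text{for }\psi(x)\le\pi-\theta',\quad |x|\le\tfrac12.$$

By Theorem 2, $t\mapsto\mathcal Dv(te_3)$ is holomorphic and bounded by $C^M$ on a fixed disc $|t|\le r'\le1/2$. Define

$$g_M(s)=\delta^{-\alpha-1}(\delta s)^{|\beta|+1}\,\mathcal Dv(\delta se_3),\qquad|s|\le r'/\delta.$$

Lemma 4 in Appendix A, applied to $H$, gives

$$|g_M(s)-b\,s^{\alpha+1}|\le o(1)\,|s|^{1/2}\qquad\text{for }|\arg s|\le\pi-\theta',\quad|s|\le r'/\delta.\tag{12}$$

Fix an integer $k\ge\operatorname{Re}\alpha+1$, and consider $g_M(s)/(1-s)^k$ on the remaining sector $|\arg(-s)|\le\theta'$, $|s|\le r'/\delta$. It is bounded by $C$ on the two straight sides, by (12), and by $C^M$ on the arc. The harmonic measure of the arc at $s$ is at most

$$C(|s|\delta)^{\pi/(2\theta')}=C|s|^{\pi/(2\theta')}/M.$$

By the two-constants theorem, the $g_M$ are therefore bounded on each compact subset of $\mathbb C$, uniformly for large $M$. A subsequence converges to an entire function. By (12) it equals $b\,s^{\alpha+1}$ on a sector, which is impossible because $\alpha\notin\mathbb Z$. ∎

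*Proof of the upper bound.* We approximate $u$ by polynomial solutions and then emulate these by networks. The first step uses Euler summation by conformal mapping. For earlier rates of approximation by polynomial solutions, see [18, 19].

Fix $0<\gamma<\gamma'<\gamma''<\theta$. Choose $T\ge2$ so large that $e(x)=Te_3-x$ makes an angle less than $\theta-\gamma''$ with $e_3$ for all $x\in\Omega$. The cone $\Gamma$ is stable under adding vectors at angle at most $\theta$ from $e_3$. Hence, for $\sigma>0$, it contains the ball with centre $x+\sigma e(x)$ and radius $\sigma|e(x)|\sin\gamma''$.

On the concentric ball with $\gamma'$ in place of $\gamma''$, the potentials in (4) and their first two derivatives are $O(\sigma^{-C})$ for bounded $\sigma$. Expanding them in solid harmonics shows that $u(x+se(x))$ and $(\nabla u)(x+se(x))$ extend holomorphically in $s$ to $|s-\sigma|\le\sigma\sin\gamma$, with a bound of the same form. The extensions agree on overlaps, since the discs have real centres. Taking $\sigma=|s|/\cos(\arg s)$, we obtain the bound $C|s|^{-C}$ for $|\arg s|\le\gamma$ and $0<|s|\le2$.

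Put $a=2\gamma/\pi$ and expand

$$u\big(x+(1-w)^ae(x)\big)=\sum_{k\ge0}p_k(x)w^k,\qquad|w|<1.\tag{13}$$

The argument of $u$ equals $Te_3+\tau(w)(x-Te_3)$, where $\tau(w)=1-(1-w)^a=O(w)$. So $p_k$ is a linear combination of the Taylor terms of $u$ at $Te_3$ of degree at most $k$, and is a polynomial solution. Cauchy's estimates give $\|p_k\|_{C^1(\Omega)}\le C(1+k)^C$.

Let $s=((\log n)^2/n)^a$. For fixed $j\ge1$ and large $n$, the function $u(x+jse(x))$ is the value of (13) at a point $0<w\le1-(\log n)^2/n$. Truncating the series at $k=n$ thus gives a $C^1$ error smaller than every power of $n$.

Fix an integer $K>\operatorname{Re}\alpha+1/2$ and consider

$$\Delta_s(x)=\sum_{j=0}^K(-1)^j\binom Kj\,u(x+jse(x)).$$

For $0\le t\le1/2$, the norm $|x+te(x)|$ is comparable to $|x|+t$. For $|x|\ge s$, Taylor's formula therefore bounds $\Delta_s$ and its gradient by $Cs^K|x|^{\operatorname{Re}\alpha-1-K}$. For $|x|\le s$, the $j$-th term and its gradient are bounded by $C(|x|+js)^{\operatorname{Re}\alpha-1}$. Integration gives $\|\Delta_s\|_{H^1(\Omega)}\le Cs^{\operatorname{Re}\alpha+1/2}$.

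The term $j=0$ is $u$. Truncating the other terms yields a polynomial solution $p$ of degree at most $n$ with

$$\|u-p\|_{H^1(\Omega)}\le C\big((\log n)^2/n\big)^{\gamma(2\operatorname{Re}\alpha+1)/\pi}.$$

By (4) and (5), $p$ is the readout of four potentials, each a sum of $2n+3$ polynomials in null variables $z=\zeta_j\cdot x$. Choose $t_0$ with $\phi'(t_0)\phi''(t_0)\ne0$. As $\eta\to0$, suitable affine combinations of

$$\phi(t_0+\eta z),\qquad\phi(t_0+\eta y),\qquad\phi(t_0+\eta(z+y))$$

converge locally uniformly to $z$ and to $zy$. Each Horner step $(z,y)\mapsto(z,zy+\text{const})$ is thus a limit of layers of width three, as in the narrow-network constructions of [20].

The resulting branches are holomorphic in $\zeta_j\cdot x$, so the readout (4) is exact for all small $\eta$. Hence $p$ is an $H^1(\Omega)$-limit of exact fields of width $12(2n+3)$. Letting $\gamma\to\theta$ proves the bound for $E_N$, and (11) gives it for $e_M$. ∎

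### 4.3 Comparison with unconstrained networks

By Theorem 3, an exact network with error $\varepsilon$ needs at least $\varepsilon^{-1/\kappa+o(1)}$ neurons in every hidden layer. Without the constraint, far fewer suffice.

**Theorem 4.** *Let $u$ be a notch mode and $0<\varepsilon<1/2$. There is a network $\Phi$ with activation $\exp$ and two hidden layers, of widths $6$ and $O(\log^5(1/\varepsilon))$, such that $\|u-\Phi\|_{H^1(\Omega)}\le\varepsilon$.*

*Proof.* Let $G$ be a compact neighbourhood of $\overline\Gamma\cap\partial B_1$ near which $u$ is analytic. A function analytic near a compact subset of $\mathbb R^3$ is approximated by polynomials at a geometric rate on a complex neighbourhood of that set (the Bernstein–Walsh–Siciak theorem [21]). So there are polynomials $f_n$ of degree at most $n$ with $\|u-f_n\|_{C^1(G)}\le Ce^{-cn}$. Their coefficients are at most $C^n$, since $G$ contains a ball.

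Let $f_{n,k}$ be the homogeneous parts of $f_n$, and fix an integer $m\ge1+\operatorname{Re}\alpha/2$. The function

$$|x|^\alpha f_n(x/|x|)=\sum_{k=0}^nf_{n,k}(x)\,|x|^{2m}\,(|x|^2)^{-\gamma_k},\qquad\gamma_k=m+\frac{k-\alpha}2,$$

is within $Ce^{-cn}$ of $u$ in $H^1(\Omega)$.

Fix $\delta\in(0,1)$ with $2\delta<\operatorname{Re}\alpha+1/2$. Replace each $(|x|^2)^{-\gamma_k}$ by the exponential sum of Lemma 5 with parameter $Kn$, where $K$ is a fixed integer. By that lemma and Cauchy's estimate, the total error and its gradient are at most $C^ne^{-\delta Kn}|x|^{\operatorname{Re}\alpha-1-2\delta}$, with $C$ independent of $K$. For large $K$, we thus approximate $u$ to within $Ce^{-cn}$ in $H^1(\Omega)$ by a sum of $O(n^2)$ terms

$$P_j(x)\,e^{-s_j|x|^2},\qquad\deg P_j\le n+2m.$$

By difference quotients in $b\in\mathbb R^3$, each term is a $C^1$-limit of combinations of $(n+2m+1)^3$ functions $\exp(b\cdot x-s_j|x|^2)$. Their exponents are in turn $C^1$-limits, as $\eta\to0$, of affine combinations of the six neurons $e^{\pm\eta x_i}$. Taking $n$ proportional to $\log(1/\varepsilon)$ completes the proof. ∎

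### 4.4 Domain decomposition for concave domains

Domain decomposition is used in [3, 4] to deal with holes. The notched ball is simply connected, yet decomposing it changes the order of convergence.

**Theorem 5.** *Let $u$ be a notch mode. There is a finite partition of $\Omega$ into conical subdomains $\Omega_i$ with the following property. For $0<\varepsilon<1/2$, each $\Omega_i$ carries an exact field $v_i$ with $\|u-v_i\|_{H^1(\Omega_i)}\le\varepsilon$, given by the readout (4) of a network with activation $\exp$ and one hidden layer of $O(\log^3(1/\varepsilon))$ neurons.*

*Proof.* By compactness, it suffices to treat a fixed narrow cone about each direction in $\overline\Gamma$. Rotate that direction to $e_3$. Let $H$ be one of the four potentials of $u$, homogeneous of degree $a\in\{\alpha,\alpha+1\}$, and put $z=x_1+ix_2$.

Take $\zeta_j$ as in (5). On the plane $x_3=1$, the Taylor coefficients of $z^k$ and $\bar z^k$ in $(\zeta_j\cdot x)^a$ are $\binom ak(i/2)^ke^{\mp ikt_j}$. Since $a\notin\mathbb Z$, we have $|\binom ak|\ge C^{-k-1}$. A discrete Fourier transform therefore gives numbers $|c_j|\le C^n$ such that

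$$G=H-\sum_{j=1}^{2n+1}c_j(\zeta_j\cdot x)^a$$

has no terms $z^k$ or $\bar z^k$ with $k\le n$ on that plane.

Write $G=\sum_kG_k(x_1,x_2)\,x_3^{a-k}$, with $G_k$ a homogeneous polynomial of degree $k$. As $\Delta G=0$, the first nonzero $G_k$ is harmonic in the plane, so it is a combination of $z^k$ and $\bar z^k$. Hence $G_k=0$ for all $k\le n$.

The function $G(\cdot,\cdot,1)$ is bounded by $C^n$ on a fixed complex ball. By the Schwarz lemma, there is a small $\eta>0$, independent of $n$, such that

$$|G(x)|\le Ce^{-n}|x|^{\operatorname{Re}a}\qquad\text{for }|z|<2\eta x_3.$$

On this cone, $|\arg(\zeta_j\cdot x)|\le\pi/4$ and $|\zeta_j\cdot x|$ is comparable to $|x|$.

Write $t^a=t^mt^{-(m-a)}$ with an integer $m\ge\operatorname{Re}a+1$. Apply Lemma 5 to the second factor, with $\delta<\operatorname{Re}\alpha+1/2$ and parameter $Kn$ for a large fixed integer $K$. This approximates $H$ by $O(n^3)$ harmonic terms $(\zeta_j\cdot x)^me^{-s_k\zeta_j\cdot x}$, with error at most $Ce^{-n}|x|^{\operatorname{Re}a-\delta}$ for $|x|\le2$.

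Interior estimates bound the derivatives of this error on the cone $|z|<\eta x_3$, $|x|<1$. After the readout (4), the error and its gradient are at most $Ce^{-n}|x|^{\operatorname{Re}\alpha-1-\delta}$, so the $H^1$ error is $O(e^{-n})$.

Finally, by difference quotients in $s_k$, each term is a $C^2$-limit of combinations of $m+1$ exponentials of $\zeta_j\cdot x$. These are harmonic, so exactness is preserved. Taking $n$ proportional to $\log(1/\varepsilon)$ completes the proof. ∎

## 5 Conclusions and outlook

For multi-layer perceptrons with at least two hidden layers and an activation of type E or T, the holomorphic mechanism of [3, 4] is the only way to satisfy a constant-coefficient elliptic system identically. In three-dimensional elasticity it produces finite sums of planar networks, and near a concave point no amount of depth takes these beyond polynomials. At a conical notch, exactness raises the required size of an exponential network from a power of $\log(1/\varepsilon)$ to a power of $1/\varepsilon$. A fixed domain decomposition removes this cost.

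The results concern representation. They do not address training, and the constructions may use large weights. The lower bounds do not apply to models enriched with singular functions [7], to sums of fundamental solutions, or to exactly evaluated integral readouts [5]. We have not classified exact networks with skip connections beyond Proposition 1. The sharp exponent at a Fichera vertex and an analogue of Theorem 5 for polyhedra with edges also remain open.

## A Two analytic lemmas

The first lemma is a quantitative form of the classical relation between an axisymmetric potential and its values on the axis.

**Lemma 4.** *Let $H$ be harmonic on $\Omega=\Gamma\cap B_1$. Then $f(t)=H(te_3)$ extends holomorphically to $0<|t|<1$, $|\arg t|<\pi-\theta$, and*

$$|f(re^{i\tau})|\le C\max\big\{|H(x)|+r|\nabla H(x)|:\ |x|=r,\ \psi(x)\le|\tau|\big\}$$

*with an absolute constant $C$.*

*Proof.* Let $\widetilde H(r,\psi)$ be the average of $H$ over rotations about $e_3$, regarded as an even function of $\psi$. Define

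$$I(r,\tau)=2r^{1/2}\sin\frac\tau2\int_0^1\widetilde H\Big(r,\,2\arcsin\big(y\sin\tfrac\tau2\big)\Big)\frac{y\,dy}{\sqrt{1-y^2}},$$

$$F=e^{-i\tau/2}\,r^{-1/2}\,(\partial_\tau+ir\partial_r)I.$$

The function $F$ is real-analytic on the sector. It obeys the stated bound, because the $\tau$-derivative of the angular argument is at most $1$.

Suppose that $\widetilde H=r^nP_n(\cos\psi)$, where $P_n(\cos\psi)={}_2F_1(-n,n+1;1;\sin^2\frac\psi2)$ is the Legendre polynomial. Termwise integration gives

$$I=2r^{n+1/2}\sin\tfrac\tau2\ {}_2F_1\big(-n,n+1;\tfrac32;\sin^2\tfrac\tau2\big)=r^{n+1/2}\,\frac{\sin\big((n+\frac12)\tau\big)}{n+\frac12},$$

so $F=(re^{i\tau})^n$. Hence $F=f(re^{i\tau})$ whenever $H$ is a harmonic polynomial.

Near a point of the axis, a general $H$ is the limit of its harmonic Taylor polynomials, and for small $\tau$ the formula uses only values near that point. So $F=f(re^{i\tau})$ near the real axis. By real-analyticity, the Cauchy–Riemann equations for $F$ then hold throughout the sector. ∎

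The second lemma is a complex version of the standard quadrature construction of exponential sums [22]. In its proof, $\Gamma(\cdot)$ is the gamma function.

**Lemma 5.** *Fix $\delta\in(0,1)$ and $b\in\mathbb R$. For an integer $n\ge1$, let $s_j=e^{j/n}$, $|j|\le n^2$. For every $\gamma$ with $\operatorname{Re}\gamma\ge1$ and $\operatorname{Im}\gamma=b$, there are coefficients $a_j$ such that*

$$\Big|z^{-\gamma}-\sum_ja_je^{-s_jz}\Big|\le C^{\operatorname{Re}\gamma}\,e^{-\delta n}\,|z|^{-\operatorname{Re}\gamma-\delta}$$

*for $|\arg z|\le\pi/4$ and $0<|z|\le4$. The constant $C$ depends only on $\delta$ and $b$.*

*Proof.* Put $p=\operatorname{Re}\gamma$. The ratio $\Gamma(p)/|\Gamma(\gamma)|$ is bounded for $p\ge1$. Apply the trapezoidal rule with step $1/n$ to

$$z^{-\gamma}=\frac1{\Gamma(\gamma)}\int_{\mathbb R}\exp(\gamma\tau-ze^\tau)\,d\tau.$$

On horizontal lines in the strip $|\operatorname{Im}\tau|\le\pi/8$, the normalized integrand has $L^1$ norm at most $C(|z|\cos\frac{3\pi}8)^{-p}$, and it decays uniformly at infinity. The error of the infinite rule is at most twice this norm divided by $e^{\pi^2n/4}-1$ [23, Theorem 5.1].

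The nodes with $\tau<-n$ contribute at most $Ce^{-n}$. For $\tau>n$, the normalized integrand is at most

$$\frac{e^{-\delta\tau}}{|\Gamma(\gamma)|}\,\sup_{s>0}s^{p+\delta}e^{-|z|s/\sqrt2}\le C^pe^{-\delta\tau}|z|^{-p-\delta},$$

by Stirling's formula. Summing over these nodes, and using $|z|\le4$ in the first two bounds, gives the result. ∎
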